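# Equalizing Flip Probabilities: A Short Proof of the Excess Risk Bound for ε-Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on ε-softmax, due to Wang et al., bounds the clean risk of a noisy risk minimizer by $2\delta+2c\delta/a$ under asymmetric label noise. Its proof uses a sign condition that the statement omits. We show by a three-class example that the theorem is false as printed. With that condition restored, we prove the theorem from one pointwise inequality and one expectation. The idea is to raise all flip probabilities to a common value, so that the wrong-label losses enter only through their sum. This gives the smaller bound $2c\delta/a-2\delta$ on the excess risk, which is attained. The sign condition holds automatically for the standard losses. For an arbitrary continuous loss and deterministic clean labels, a second short argument gives a bound that does not depend on the noise rates.

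## 1 Introduction

A basic question in learning with noisy labels is whether minimizing the noisy risk also makes the clean risk small. Ghosh et al. [2] answered it for symmetric losses, for which

$$S(\mathbf u):=\sum_{k=1}^K L(\mathbf u,k)$$

is a constant $C$. For asymmetric noise, they also assume zero clean risk and $0\le L\le C/(K-1)$. Zhou et al. [3] made $S$ nearly constant by keeping the outputs close to the permutations of one vector, and bounded the excess risk under symmetric noise. Wang et al. [1] enforced this restriction with the ε-softmax layer and stated a bound for asymmetric noise. A bound of the same shape was later given for variation-bounded losses [4].

The usual treatment of asymmetric noise goes back to [2] and recurs in [1, 5, 6, 7]. It eliminates the loss at the *true* label from the noisy risk. Since that loss is the quantity to be bounded, the proof in [1] must then recover it. It estimates the noisy risk from both sides, bounds a weighted sum of wrong-label terms in absolute value, removes the weights, and applies approximate symmetry again. This raises the question: *can the wrong-label terms be eliminated instead?*

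They can. Let $d_k$ be the loss of the noisy minimizer minus that of the clean minimizer at label $k$. Let $a$ be the noise margin and put $b=1-\eta_y-a$ (see Section 2). The argument is as follows.

> **Step 1.** In $(1-\eta_y)d_y+\sum_{k\ne y}\eta_{\mathbf x,k}d_k$, raise every $\eta_{\mathbf x,k}$ to $b$. If $d_k\le0$ for $k\ne y$, the sum does not increase.
>
> **Step 2.** The result is $a\,d_y+b\sum_k d_k$, which is at least $a\,d_y-2b\delta$.
>
> **Step 3.** Take expectations. The original sum has mean at most zero.

Step 2 is the familiar calculation for symmetric noise [2, 3]. Step 1 reduces asymmetric noise to that calculation.

The inequality $d_k\le0$ in Step 1 is also used in [1], where it is asserted without proof. It does not follow from the printed hypotheses, and **the printed theorem is false without a further assumption**. We therefore prove the theorem with exactly this inequality made explicit. Our contributions are:

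- A shorter proof of the bound of [1], with an optimal constant and without the assumption of zero clean risk (Theorem 1 and Proposition 2).
- A verification of the sign condition for the standard losses (Lemma 1), and a counterexample when it is dropped (Proposition 1).
- A second correction that needs no sign condition and applies to every continuous loss (Theorem 2).

## 2 Preliminary

**Problem Formulation.** Let $(\mathbf x,y)\sim\mathcal D$, with $y\in[K]$ and $K\ge2$. Predictors take values in the probability simplex $\Delta_K$, whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. As in [1], the class $\mathcal L$ consists of the losses

$$L(\mathbf u,k)=\sum_{j=1}^K\ell\big(u_j,(\mathbf e_k)_j\big).$$

Permuting the coordinates of $\mathbf u$ permutes the values $L(\mathbf u,1),\dots,L(\mathbf u,K)$ in the same way. In particular, $S$ is permutation invariant.

For $\mathbf v\in\Delta_K$, the class $\mathcal H_{\mathbf v,\epsilon}$ contains all predictors whose every output is within Euclidean distance $\epsilon$ of some permutation of $\mathbf v$. The ε-softmax layer is designed to produce members of $\mathcal H_{\mathbf e_1,\epsilon}$. Throughout, functions are measurable and risks are finite.

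**Label Noise Model.** The label $y$ is flipped to $k\ne y$ with probability $\eta_{\mathbf x,k}$, where $\sum_{k\ne y}\eta_{\mathbf x,k}=\eta_y$. The true label is assumed to dominate, and we set

$$a=\min_{\mathbf x,\;k\ne y}(1-\eta_y-\eta_{\mathbf x,k})>0,\qquad c=\mathbb E(1-\eta_y).$$

The noise is symmetric if all flip probabilities equal $\eta/(K-1)$.

**Expected Risks.** The clean and noisy risks are

$$\mathcal R_L(f)=\mathbb E\,L(f(\mathbf x),y),\qquad 
\mathcal R^\eta_L(f)=\mathbb E\Big[(1-\eta_y)L(f(\mathbf x),y)+\sum_{k\ne y}\eta_{\mathbf x,k}L(f(\mathbf x),k)\Big].$$

Let $f^*$ and $f^*_\eta$ be their respective minimizers over a class $\mathcal F\subseteq\mathcal H_{\mathbf v,\epsilon}$.

**The Printed Statement.** Theorem 1 of [1] assumes that

$$|S(\mathbf u_1)-S(\mathbf u_2)|\le\delta\quad\text{whenever }\|\mathbf u_1-\mathbf u_2\|_2\le\epsilon, \tag{S}$$

that $\delta\to0$ as $\epsilon\to0$, and that $\mathcal R_L(f^*)=0$. It concludes that

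$$\mathcal R_L(f^*_\eta)\le2\delta+\frac{2c\delta}{a}. \tag{1}$$

Its proof [1, Appendix B] also uses the sign condition

$$L(f^*_\eta(\mathbf x),k)\le L(f^*(\mathbf x),k)\quad\text{for all }k\ne y,\text{ almost surely}. \tag{M}$$

In [2, Theorem 3] and [3, Theorem 2], condition (M) follows from the stated bounds $0\le L\le C/(K-1)$. The statement in [1] has no such hypothesis.

## 3 Methodology and Theoretical Investigation

All proofs are given in Appendix B. None of them relies on a cited result.

### 3.1 Robustness

**Theorem 1 (Excess Risk Bound under Asymmetric Noise).** *Let $L\in\mathcal L$ and $\mathcal F\subseteq\mathcal H_{\mathbf v,\epsilon}$. If (S) and (M) hold, then*

$$\mathcal R_L(f^*_\eta)-\mathcal R_L(f^*)\le\frac{2\delta(c-a)}{a}. \tag{2}$$

*In particular, if $\mathcal R_L(f^*)=0$, then (1) holds with $4\delta$ to spare.*

**Remark.** Condition (M) is used only for flip probabilities that are actually raised in Step 1. Under symmetric noise none is raised, so (M) can be dropped. The right side of (2) then equals $2\delta\eta/((1-\eta)K-1)$, which is exactly the bound of [3, Theorem 3].

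**Standard Losses.** For the losses commonly used with ε-softmax, (M) follows from the printed assumption of zero clean risk.

**Lemma 1.** *Let $L\in\mathcal L$ be nonnegative, with $L(\mathbf u,k)=0$ exactly when $\mathbf u=\mathbf e_k$, and let $\mathcal R_L(f^*)=0$. Then (M) holds in each of the following cases:*

1. *$L(\mathbf u,k)=\phi(u_k)$ with $\phi$ nonincreasing;*
2. *$L(\cdot,k)$ is convex for every $k$.*

The first case includes mean absolute error and generalized cross entropy. It also includes cross entropy and focal loss with a floor inside the logarithm, as implemented in [1, Appendix D], and positive combinations of all these. The second case includes squared error. For these losses, Theorem 1 gives (1) under the printed hypotheses alone.

### 3.2 Necessity and Tightness

Some assumption beyond the printed ones is unavoidable, even for an exactly symmetric loss.

**Proposition 1.** *Let $K=3$. There are a data distribution, an asymmetric noise model, and a continuous nonnegative loss $L\in\mathcal L$, vanishing exactly at the target, such that $S$ is constant and, over $\mathcal H_{\mathbf e_1,\epsilon}$ for every $\epsilon>0$,*

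$$\mathcal R_L(f^*)=0<\mathcal R_L(f^*_\eta).$$

Here (S) holds for every $\delta\ge0$, so (1) fails for $\delta=0$ and for all sufficiently small positive $\delta$. No change of the constant multiplying $\delta$ can repair it.

Once (M) is assumed, our constant is the right one.

**Proposition 2.** *For $K=2$, every symmetric noise rate $0<\eta<1/2$, and every $0<\epsilon<\sqrt2/4$, there is an instance of Theorem 1 with $\mathcal F=\mathcal H_{\mathbf v,\epsilon}$, $\delta>0$ and $\mathcal R_L(f^*)=0$ in which a noisy minimizer attains equality in (2).*

### 3.3 Arbitrary Continuous Losses

The broader message of [1] is that shrinking $\epsilon$ makes almost any loss robust. This remains true without (M) if we control the individual losses rather than their sum.

**Theorem 2.** *Let $L\in\mathcal L$ and $\mathcal F=\mathcal H_{\mathbf v,\epsilon}$, and let $y$ be determined by $\mathbf x$. Suppose that $|L(\mathbf u_1,k)-L(\mathbf u_2,k)|\le\omega$ for all $k$ whenever $\|\mathbf u_1-\mathbf u_2\|_2\le\epsilon$. Then*

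$$\mathcal R_L(f^*_\eta)-\mathcal R_L(f^*)\le2\omega .$$

For a continuous loss, uniform continuity allows $\omega\to0$ as $\epsilon\to0$. The assumption on $y$ is automatic when $\mathcal R_L(f^*)=0$ and $L\ge0$ vanishes only at the target, since then $f^*(\mathbf x)=\mathbf e_y$ almost surely.

If the absolute value in (S) is moved inside the sum over labels, one may take $\omega=\delta$. Theorem 2 then gives (1) without its second term. The proof uses the coordinate exchange familiar from the study of order-preserving multiclass losses [8, 9].

## 4 Conclusion

Raising all flip probabilities to a common value reduces the asymmetric-noise bound of [1] to the calculation for symmetric noise. The resulting proof is shorter and gives a sharp constant. It also isolates the sign condition missing from the printed statement, which is automatic for the standard losses but cannot be dropped in general.

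## A Limitation and Discussion

The results concern population minimizers. As in [1], they require a finite $\delta$ or $\omega$, which excludes cross entropy without a floor. Theorem 1 permits any subclass of $\mathcal H_{\mathbf v,\epsilon}$, whereas Theorem 2 uses the full class.

**Comparing with Other Bounds.** The results in [6, 7] for asymmetric noise control a difference of *noisy* risks, whereas (2) controls the clean risk.

Theorem 2 of [4] bounds the clean excess risk by $(1+c/a)D$, where $D$ bounds the oscillation of $S$. The proof of Theorem 1 works with $D$ in place of $2\delta$ and with instance-dependent noise rates. Under (M), it gives $(c/a-1)D$.

## B Proof of Theorems

### Proof of Theorem 1

Put $d_k=L(f^*_\eta(\mathbf x),k)-L(f^*(\mathbf x),k)$ and $b=1-\eta_y-a$. By the definition of $a$, we have $0\le\eta_{\mathbf x,k}\le b$ for $k\ne y$.

Since $S$ is permutation invariant, (S) places both $S(f^*_\eta(\mathbf x))$ and $S(f^*(\mathbf x))$ within $\delta$ of $S(\mathbf v)$. Hence $\sum_kd_k\ge-2\delta$. By (M), $d_k\le0$ for $k\ne y$, so

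$$(1-\eta_y)d_y+\sum_{k\ne y}\eta_{\mathbf x,k}d_k\;\ge\;a\,d_y+b\sum_{k=1}^Kd_k\;\ge\;a\,d_y-2b\delta .$$

Taking expectations and using the optimality of $f^*_\eta$ gives

$$0\;\ge\;\mathcal R^\eta_L(f^*_\eta)-\mathcal R^\eta_L(f^*)\;\ge\;a\big(\mathcal R_L(f^*_\eta)-\mathcal R_L(f^*)\big)-2(c-a)\delta .\qquad\blacksquare$$

### Proof of Lemma 1

Zero clean risk forces $f^*(\mathbf x)=\mathbf e_y$ almost surely. It therefore suffices to show that $L(\mathbf u,k)\le L(\mathbf e_y,k)$ for all $\mathbf u$ and all $k\ne y$.

In the first case, this is $\phi(u_k)\le\phi(0)$. In the second case, $L(\mathbf e_j,k)$ has the same value for all $j\ne k$, so convexity gives

$$L(\mathbf u,k)\le\sum_ju_jL(\mathbf e_j,k)=(1-u_k)L(\mathbf e_y,k)\le L(\mathbf e_y,k).\qquad\blacksquare$$

### Proof of Proposition 1

Define

$$\ell(t,s)=\begin{cases}2(s-t)^2,&t\le s,\\ 2(t-s)-(t-s)^2,&t\ge s.\end{cases}$$

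On $[0,1]^2$, this function is continuous, nonnegative, and zero exactly when $t=s$. Since

$$\ell(t,1)+2\ell(t,0)=2(1-t)^2+2(2t-t^2)=2,$$

we have $S\equiv6$. Up to an affine change, $L$ is the symmetric target-separated loss of [10] with base function $(1-t)^2$.

Take a single input with clean label $1$. Let the noise keep each label with probability $3/5$ and move it to the next label, cyclically, with probability $2/5$. Then $a=1/5$ and $c=3/5$. The unique clean minimizer is $\mathbf e_1$, with risk zero.

For $\mathbf u_t=(1-t,t,0)$,

$$L(\mathbf u_t,1)=2t+t^2,\qquad L(\mathbf u_t,2)=3-4t+t^2,$$

and therefore

$$\mathcal R_L^\eta(\mathbf u_t)=\tfrac65-\tfrac25t+t^2 .$$

For small $t>0$, the point $\mathbf u_t$ is within $\epsilon$ of $\mathbf e_1$ and has strictly smaller noisy risk than $\mathbf e_1$. The set of allowed outputs is compact, so a noisy minimizer exists. It differs from $\mathbf e_1$ and thus has positive clean risk. $\blacksquare$

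### Proof of Proposition 2

Take a single input with clean label $1$. Put $r=\epsilon/\sqrt2<1/4$ and $\mathbf v=(1-r,r)$. Here $a=1-2\eta$ and $c-a=\eta$. Let $L(\mathbf u,k)=\phi(u_k)$, where

$$\phi(t)=1-(1-\eta)t,\qquad\phi(1-t)=\eta t\qquad(0\le t\le2r),$$

and $\phi$ interpolates linearly on $[2r,1-2r]$. This function is strictly decreasing, and

$$S(1-t,t)=1-a\min\{t,\,1-t,\,2r\}\qquad(0\le t\le1).$$

So (S) holds with $\delta=ar$.

The allowed outputs are $(1-t,t)$ and $(t,1-t)$ with $0\le t\le2r$. Their noisy risks are $\eta$ and $\eta+a(1-t)$, respectively. Thus $(1-2r,2r)$ is a noisy minimizer, and its clean risk is

$$2r\eta=\frac{2\delta(c-a)}{a}.$$

The clean minimizer $\mathbf e_1$ has risk zero, and (M) holds by Lemma 1. $\blacksquare$

### Proof of Theorem 2

Write $g=f^*_\eta$ and $\mu(\mathbf u)=\min_kL(\mathbf u,k)$. At each $\mathbf x$, let $j$ be the least index with $L(g(\mathbf x),j)=\mu(g(\mathbf x))$, and exchange coordinates $j$ and $y$ of $g(\mathbf x)$.

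Since $y$ is determined by $\mathbf x$, this defines another member of $\mathcal H_{\mathbf v,\epsilon}$. The exchange swaps the losses at labels $j$ and $y$ and preserves the others. It therefore lowers the noisy risk by at least

$$a\,\mathbb E\big[L(g(\mathbf x),y)-\mu(g(\mathbf x))\big].$$

The integrand is nonnegative and $g$ is optimal, so $L(g(\mathbf x),y)=\mu(g(\mathbf x))$ almost surely.

The function $\mu$ is permutation invariant and changes by at most $\omega$ over distance $\epsilon$. Hence, almost surely,

$$L(g(\mathbf x),y)\le\mu(\mathbf v)+\omega\le\mu(f^*(\mathbf x))+2\omega\le L(f^*(\mathbf x),y)+2\omega .$$

Taking expectations completes the proof. $\blacksquare$
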